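# A Dimension-Free Helly-Type Theorem and Nonconvex Semiinfinite Programming

Claude

*Autonomous unpublished manuscript*

A nonconvex semiinfinite program in $R^n$ is shown to have the optimal value of a finite subprogram whose size does not depend on $n$. We assume upper semicontinuity, a Slater-type condition, a compact index set of bounded dimension, bounded Betti numbers for the sets of violated indices, and homology of bounded rank and degree for the strict level sets of the finite subprograms.

## 1. INTRODUCTION

Consider the program

$$\text{(P)}\qquad \inf\ f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\ \ t\in T,\qquad x\in D,$$

with $D\subset R^n$ open and $T$ compact. Keeping only the constraints indexed by a finite set $\tau\subset T$ gives a subprogram $(\mathrm P.\tau)$. We call it *equivalent* to (P) if the two optimal values agree.

For convex programs under Slater's condition, Ben-Tal, Rosinger, and Ben-Israel [5] found an equivalent subprogram with at most $n$ constraints; see also Levin [19] and Borwein [6]. Whereas John [13] had worked through optimality conditions, they applied a theorem of Klee [17] directly to the open sets $\{x: g(x,t)<0\}$.

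Helly-type arguments also apply to nonconvex problems, as Amenta [2] observed. Convexity has been replaced by topological hypotheses in the work of Matoušek [20], Kalai and Meshulam [15], Colin de Verdière *et al.* [8], and Goaoc *et al.* [11], the last requiring only bounded Betti numbers of the finite intersections. See [3, 22] for recent developments. These bounds grow with $n$, or with a homological substitute for $n$. This is unavoidable, since convex sets satisfy the hypotheses.

The theorems of Adiprasito *et al.* [1] remove $n$, but they concern convex sets and are approximate. The minimax theorems of Debreu [9] and Sion [24] also remove $n$: a single index suffices when the relevant sets, of points and of indices, are contractible or convex.

We show here that topology which is merely *bounded* on both sides already removes $n$. Let $v$ be the value of (P), and let $\beta$ denote the sum of the Betti numbers modulo 2. Suppose that $\dim T\le d$ and that

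- the sets $\{t: g(x,t)\ge0\}$, for $f(x)<v$, have $\beta\le b$;
- the sets $\{x: f(x)<v,\ g(x,t)<0\ (t\in\tau)\}$, for finite $\tau$, have $\beta\le b'$ and no homology above degree $d'$.

Then, under upper semicontinuity and a Slater-type condition, (P) has an equivalent subprogram whose size is bounded explicitly in terms of $b,d,b',d'$ alone. The general bound is exponential, and we do not claim that it is sharp. For $b'=1$ we obtain $(d+1)b^2$, which has the right order in $d$.

Section 2 extends the Vietoris–Begle theorem to maps whose fibers have bounded cohomology (Theorem 2.1). Fiber powers and fiberwise joins were used for related purposes by Gabrielov *et al.* [10] and by Bárány and Karasev [4]. There the number of factors grows with the degree or dimension under study. Here it depends only on the fibers.

Section 3 contains the Helly-type theorem (Theorem 3.1), and Section 4 applies it to programs (Theorem 4.1) and minimax problems (Corollary 4.2).

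## 2. MAPS WHOSE FIBERS HAVE BOUNDED BETTI NUMBERS

Coefficients lie in the field $k$ of two elements, and spaces are locally compact and Hausdorff. We use Čech cohomology for compact sets and singular homology for open subsets of manifolds. For a complex $A$ of sheaves on $X$ put

$$\operatorname{low}A=\inf\{q: H_c^q(X,A)\ne0\},\qquad \inf\varnothing=\infty .$$

We use the following standard facts [7, 16]. For a map $p:E\to X$, the stalk of $R^ip_!k$ at $x$ is $H_c^i(p^{-1}x)$. If $E_j=E\times_X\dots\times_XE$ is the $j$th fiber power, then

$$H_c^*(E_j)=H_c^*\big(X,(Rp_!k)^{\otimes j}\big).\tag{1}$$

Let $p$ be a proper surjection. Represent $Rp_!k$ by $F$, the direct image of the Alexander–Spanier resolution on $E$. Let

$$J=(k_X\to F^0\to F^1\to\cdots)$$

be the augmented complex, with $k_X$ in degree 0. It has a projection $J\to k_X$.

**Theorem 2.1.** *Suppose that every fiber of $p$ has $\beta\le b$ and no cohomology above degree $d$. Put $r=(d+1)b^2$, and let $\nu$ be an integer or $\infty$. If $H_c^q(E_j)=0$ for $q<\nu$ and $1\le j\le r$, then*

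$$\operatorname{low}J^{\otimes N}\ge \nu+N-b(rd+1)\qquad\text{for all }N\ge0 .$$

*In particular, if $H_c^*(E_j)=0$ for $1\le j\le r$, then $H_c^*(X)=0$.*

We shall find a summand of a small tensor power of $F$ in which cohomology cannot cancel. Detecting dimension by idempotents of the symmetric group is an idea of J. Smith [23, Appendix C]. The row reversal below comes from James [12], and the second half of the proof of Lemma 2.2 amounts to the classical freeness of the Steinberg module over the unitriangular group.

Let $\mathcal G$ be the category of graded spaces $W=W^0\oplus\dots\oplus W^d$ of dimension at most $b$, with degree-preserving linear maps. The *type* of a sequence $(i_1,\dots,i_j)$ of degrees is its nondecreasing rearrangement $u$. Types are ordered componentwise, and $|u|$ is the sum of the entries. Let $W_u^{\otimes j}$ be the sum of the spaces $W^{i_1}\otimes\dots\otimes W^{i_j}$ of type $u$.

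Given $m,s\ge1$, put

$$\lambda_i=2(m-i)+s\quad(1\le i\le m),\qquad j=\sum\lambda_i=m(m-1)+sm .\tag{2}$$

If $W$ has a homogeneous basis of degrees $w_1\le\dots\le w_m$, let $u(W)$ be the type obtained by repeating each $w_i$ exactly $\lambda_i$ times.

**Lemma 2.2.** *There is an idempotent $e\in k[S_j]$ such that the functors $\Phi_u(W)=eW_u^{\otimes j}$ have the following properties.*

(a) *$\Phi_u(W)=0$ if $\dim W<m$.*

(b) *If $\dim W=m$ and $\Phi_u(W)\neq0$, then $u\ge u(W)$.*

(c) *If $\dim W=m$, then every simple $k[\operatorname{Aut}W]$-module embeds in $\Phi_{u(W)}(W)$.*

*Proof.* Index the tensor factors by the cells of the Young diagram with rows $\lambda_i$. Let $\kappa$ be the sum of all permutations preserving each column, and let $\omega$ reverse every row. Since $k[S_j]$ is finite, some positive power $e$ of $\kappa\omega$ is idempotent.

A basis tensor is a filling of the diagram by basis vectors, and $\kappa$ annihilates it if some column contains a repetition. This gives (a). It also gives (b), since the sorted degrees of $l$ distinct basis vectors are at least $w_1,\dots,w_l$.

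Let $y=(y_1,\dots,y_m)$ be any basis of $W$. Call a filling *good* if each column, of height $l$ say, contains $y_1,\dots,y_l$ in some order. Let $\theta(y)$ be the sum of the good fillings. We claim that $e\theta(y)=\theta(y)$.

A filling with $\lambda_i$ copies of each $y_i$ and no repetition in a column is good, and $\kappa$ sends it to $\theta(y)$. It therefore suffices to show that $\varphi$ and $\omega\varphi$ are both good only when each row $i$ of $\varphi$ is filled with $y_i$. Assume this for the rows above row $i$. In each of $\varphi$ and $\omega\varphi$, the column numbers of the $\lambda_i$ copies of $y_i$ add up to $\lambda_i(\lambda_i+1)/2$. A cell of row $i'\ge i$ and its mirror image have column numbers adding up to $\lambda_{i'}+1$. As the $\lambda_i$ strictly decrease, all copies of $y_i$ lie in row $i$. The claim follows.

Over $k$, the product $y_1\wedge\dots\wedge y_l$ depends only on the span of its factors. The diagram has two columns of each height $l<m$, so $\theta(y)$ can be identified with

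$$\xi(y)\otimes\xi(y),\qquad \xi(y)=\bigotimes_{l=1}^{m-1}y_1\wedge\dots\wedge y_l ,$$

and it depends only on the flag of $y$. We show that the tensors belonging to distinct flags are linearly independent.

Given a nontrivial relation, choose coordinates in which the coordinate flag, with tensor $\xi_0$, has coefficient 1. Apply to the first factor the linear form given by the product of the leading principal minors. This form is nonzero precisely on the translates of the coordinate flag by the lower unitriangular group $U$. Hence the annihilator of $\xi_0$ in $k[U]$ is a nonzero left ideal. Since $U$ is a 2-group, this ideal contains a nonzero invariant element, so $\sum_{g\in U}g\xi_0=0$. One coordinate of this sum is

$$\sum_{g\in U}\ \prod_{l=1}^{m-1}\Delta_l(g),\tag{3}$$

where $\Delta_l$ is the minor on the last $l$ rows and the first $l$ columns.

The product has degree at most $\binom m2$ in the $\binom m2$ free entries of $g$. Thus (3) is the coefficient of the product of all these entries. To form that monomial, $\Delta_1$ must contribute $g_{m1}$. Inductively, $\Delta_l$ must contribute its main diagonal, because the entries below that diagonal have been used. So (3) equals 1, a contradiction.

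Now take $y$ homogeneous of degrees $w_1,\dots,w_m$, and put $\Gamma=\operatorname{Aut}W$. The tensors $\theta(gy)$, $g\in\Gamma$, span a copy of $k[\Gamma/B]$ in $\Phi_{u(W)}(W)$, where the stabilizer $B$ of the flag is a 2-group. Any simple $\Gamma$-module has a nonzero $B$-invariant linear form $\psi$, and $x\mapsto\sum_{gB}\psi(g^{-1}x)\,gB$ embeds it in $k[\Gamma/B]$. ■

From now on a *functor* is a functor $G$, not necessarily additive, from $\mathcal G$ to finite-dimensional $k$-spaces, with $G(0)=0$. Let $\mathcal H=\mathcal H^0\oplus\dots\oplus\mathcal H^d$ be the cohomology sheaf of $F$. Its stalks lie in $\mathcal G$.

Extend $G$ to arbitrary graded spaces by $\hat G(Y)=\operatorname{colim}_{W\to Y}G(W)$, with $W\in\mathcal G$. This extension commutes with filtered colimits, so the sheaf $G(\mathcal H)$ associated with $U\mapsto\hat G(\mathcal H(U))$ has stalks $G(\mathcal H_x)$. Consequently $G\mapsto G(\mathcal H)$ is exact, and it agrees with the usual tensor operations on sheaves. We abbreviate

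$$H^q(G)=H_c^q(X,G(\mathcal H)),\qquad \operatorname{low}G=\operatorname{low}G(\mathcal H)\ge0 .$$

We filter functors by dimension, as in generic representation theory [18]. A functor has *level $m$* if it vanishes on spaces of dimension less than $m$. For $\dim W=m$, it *belongs to $W$* if it vanishes on all spaces of dimension at most $m$ that are not isomorphic to $W$. Define

$$a_m=\min\{\operatorname{low}G: G\text{ has level }m\},\qquad a(W)=\min\{\operatorname{low}G: G\text{ belongs to }W\}.$$

Thus $a_{b+1}=\infty$.

**Lemma 2.3.** *Let $G$ have level $m$, and let $W,W'$ range over spaces of dimension $m$.*

(a) *$\operatorname{low}G$ is at least the minimum of $a_{m+1}$ and the numbers $a(W)$ with $G(W)\ne0$.*

(b) *Suppose that $a=a(W)$ is finite, that $a_{m+1}\ge a+2$, and that $a(W')\ge a$ whenever $G(W')\ne0$. If every simple $\operatorname{Aut}W$-module embeds in $G(W)$, then $H^a(G)\ne0$.*

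*Proof.* A noninvertible map from $W$ to a space of dimension at most $m$ factors through a space of dimension less than $m$, so $G$ sends it to zero. Hence the subfunctor generated by a submodule $Q\subset G(W)$ belongs to $W$ and has the value $Q$ at $W$. Dividing successively by the subfunctors generated by the spaces $G(W)$ leaves a functor of level $m+1$. This proves (a).

For (b), take a functor attaining $a(W)$. One of its composition factors $G_0$ has $H^a(G_0)\ne0$. Since $a_{m+1}>a$, the module $G_0(W)$ is nonzero, and by the preceding paragraph it is simple. Embed it in $G(W)$, and let $G_1\subset G_0\oplus G$ be the subfunctor generated by the graph of the embedding.

Both projections of $G_1$ have kernels of level $m+1$, and the first is onto. Hence $H^a(G_1)\neq0$, and $H^a(G_2)\ne0$ for the image $G_2\subset G$ of the second. By (a), $H^{a-1}(G/G_2)=0$, so $H^a(G_2)$ injects into $H^a(G)$. ■

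*Proof of Theorem 2.1.* The main point is the inequality

$$a_m\ge\min(\nu,a_{m+1})-rd-1,\qquad 1\le m\le b.\tag{4}$$

Suppose that it fails. Then $a_m$ is finite, and both $\nu$ and $a_{m+1}$ are at least $a_m+rd+2$. By Lemma 2.3(a), $a_m=\min a(W)$ over the spaces $W$ of dimension $m$.

(i) *Choice of $s$.* With the notation (2), put

$$\|W\|=\sum w_i\in[0,md],\qquad M_s(W)=a(W)+\sum\lambda_iw_i .$$

Then $M_{s+1}(W)=M_s(W)+\|W\|$. The least value of $\|W\|$ among the minimizers of $M_s$ is therefore nonincreasing in $s$. It is the same for $s$ and $s+1$ for some $s\le md+1$. Fix this $s$, and note that $j\le(d+1)m^2\le r$.

Let $W_*$ minimize $M_s$ with $\|W_*\|$ least, and put $M=M_s(W_*)$. Then $W_*$ also minimizes $M_{s+1}$, and no $W$ with $\|W\|<\|W_*\|$ does. It follows that

$$\|W\|<\|W_*\|\quad\Longrightarrow\quad M_s(W)\ge M+2.\tag{5}$$

Moreover $M\le a_m+rd$, so $a_{m+1}\ge M+2$ and $\nu>M$.

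(ii) *A filtration.* Let $F_{\le i}$ be the canonical truncations of $F$, and replace $F$ by the quasi-isomorphic complex $F_{\le d}$. For a downward closed set $I$ of types, let $F_I$ be the sum of the subcomplexes $F_{\le i_1}\otimes\dots\otimes F_{\le i_j}$ whose type lies in $I$. It is stable under $S_j$.

Suppose that $u\notin I$ and that $I\cup\{u\}$ is also downward closed. Splitting the filtration on stalks shows that $F_{I\cup\{u\}}/F_I$ is the direct sum, over sequences of type $u$, of the complexes $\bigotimes_l F_{\le i_l}/F_{\le i_l-1}$. The natural maps $F_{\le i}/F_{\le i-1}\to\mathcal H^i[-i]$ are quasi-isomorphisms. Hence

$$eF_{I\cup\{u\}}/eF_I\simeq A_u:=\Phi_u(\mathcal H)[-|u|].$$

(iii) *A class that survives.* Put $u_*=u(W_*)$. If $\Phi_u(W)\ne0$, Lemma 2.2(b) gives

$$a(W)+|u|\ge M_s(W)\ge M.\tag{6}$$

By Lemma 2.3(a), $\operatorname{low}A_u\ge M$ for every $u$.

Let $u<u_*$ and $\Phi_u(W)\ne0$. Then $u(W)<u(W_*)$, so $\|W\|<\|W_*\|$. By (5) and Lemma 2.3(a), $\operatorname{low}A_u\ge M+2$ for every $u<u_*$.

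For $u=u_*$, inequality (6) says that $a(W)\ge a(W_*)$. Lemmas 2.2(c) and 2.3(b) now give a nonzero class in $H_c^M(X,A_{u_*})$.

This class lifts to $eF_{\{u\le u_*\}}$, because the pieces with $u<u_*$ have no cohomology in degree $M+1$. It remains nonzero in $eF^{\otimes j}$, because the other pieces have none in degree $M-1$. Since $eF^{\otimes j}$ is a direct summand of $F^{\otimes j}$, formula (1) gives $H_c^M(E_j)\neq0$. This contradicts $\nu>M$ and proves (4).

(iv) *Conclusion.* By (4), $a_1\ge\nu-b(rd+1)$. The section $1$ of $\mathcal H^0$ vanishes nowhere, so exterior multiplication by it gives an exact sequence

$$0\to k_X\to\mathcal H^0\to\Lambda^2\mathcal H^0\to\dots\to\Lambda^b\mathcal H^0\to0 .$$

Thus $k_X$, and every tensor product of sheaves from the list $\mathcal H^0/k_X,\mathcal H^1,\dots,\mathcal H^d$, has a finite right resolution by sheaves $G(\mathcal H)$. All these sheaves therefore have $\operatorname{low}\ge a_1$. The cohomology sheaves of $J^{\otimes N}$ are direct sums of them and lie in degrees at least $N$. So $\operatorname{low}J^{\otimes N}\ge N+a_1$. ■

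## 3. A HELLY-TYPE THEOREM WITHOUT THE DIMENSION

Let $X$ be an $n$-manifold without boundary, for instance an open subset of $R^n$. Let $T$ be a nonempty compact Hausdorff space of covering dimension at most $d$. Consider sets $K_t\subset X$ such that

$$\{(x,t): x\in K_t\}\ \text{ is open in }X\times T.\tag{7}$$

Write

$$K_\tau=\bigcap_{t\in\tau}K_t,\qquad K_\varnothing=X,\qquad V(x)=\{t: x\notin K_t\}.$$

For integers $b,b'\ge1$ and $d'\ge0$ define

$$r=(d+1)b^2,\quad N=d'+r+b(rd+1)+1,\quad L=(d+1)N,\quad h=(4^Lb')^{b'}.\tag{8}$$

**Theorem 3.1.** *Suppose that*

(H1) *$\beta(V(x))\le b$ for every $x\in X$;*

(H2) *for every finite $\tau\subset T$, the set $K_\tau$ has $\beta\le b'$ and no homology above degree $d'$.*

*Then $\bigcap_{t\in T}K_t=\varnothing$ if and only if $K_\tau=\varnothing$ for some $\tau$ with at most $h$ elements. If $b'=1$, then $h$ can be replaced by $(d+1)b^2$.*

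Assume that $\bigcap K_t=\varnothing$. The set $E=\{(x,t):x\notin K_t\}$ is closed, and its projection $p:E\to X$ is a proper surjection with fibers $V(x)$. As closed subsets of $T$, these have no cohomology above degree $d$. Let $J$ be as in Section 2.

Theorem 2.1 will give $H_c^n(X,J^{\otimes N})=0$. In the next three lemmas we assume that

$$K_\tau\neq\varnothing\qquad\text{whenever }|\tau|\le h,\tag{9}$$

and we construct a nonzero class in this group. The construction is a homological selection, in the spirit of Michael [21] and of the constrained chain maps of [11].

Write $H(\tau)$ for the total homology of $K_\tau$, and $\varepsilon$ for the augmentation. A linear map on $H(\tau)$ induces one on each $H(\tau\cup Z)$, denoted by the same letter. Call $\pi=(\pi_1,\dots,\pi_m):H(\tau)\to k^m$ *admissible* if $\pi_1=\varepsilon$ and each $\pi_i$ vanishes outside one degree.

**Lemma 3.2.** *There are a finite set $\tau_0$, an admissible $\pi:H(\tau_0)\to k^m$, and an integer $\rho\ge1$ with the following properties. Put $R=L(1+2^L\rho)$. For every $Z\subset T$ with $|Z|\le R$,*

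(a) *$\pi$ maps $H(\tau_0\cup Z)$ onto $k^m$;*

(b) *there is a set $Z'$, with $|Z'|\le\rho$, such that the kernel of $\pi$ in $H(\tau_0\cup Z\cup Z')$ maps to zero in $H(\tau_0\cup Z)$.*

*Proof.* Put $h_m=(4^Lb')^{b'+1-m}$ for $1\le m\le b'+1$. Say that $(\tau,\pi)$ has *rank $m$* if $|\tau|+h_m\le h$, and $\pi$ is admissible and maps $H(\tau\cup Z)$ onto $k^m$ whenever $|Z|\le h_m$. By (9), $(\varnothing,\varepsilon)$ has rank 1. By (H2), no pair has rank $b'+1$.

Take $(\tau_0,\pi)$ of greatest rank $m$, and put $\rho=b'h_{m+1}$. Then $R+\rho\le4^L\rho=h_m$, which gives (a).

Suppose that (b) fails for $Z$. Let $Q(Z')\subset H(\tau_0\cup Z)$ be the image of the kernel in question. These subspaces are graded, they decrease as $Z'$ grows, and they are nonzero for $|Z'|\le\rho$. Since $\dim H(\tau_0\cup Z)\le b'$, the intersection of all $Q(Z')$ with $|Z'|\le h_{m+1}$ is the intersection of at most $b'$ of them. It thus contains some $Q(Z'')$ with $|Z''|\le\rho$, and hence a nonzero homogeneous element $w$.

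Choose a homogeneous linear form $\psi$ with $\psi(w)=1$. For $|Z'|\le h_{m+1}$, the map $\pi$ is onto on $H(\tau_0\cup Z\cup Z')$, and $\psi$ is nonzero on its kernel. So $(\tau_0\cup Z,(\pi,\psi))$ has rank $m+1$, a contradiction. ■

Let $\mathcal S$ be the Alexander–Spanier resolution on $X$. By a *$q$-chain in $U$* we mean a section of $\mathcal S^{n-q}$ with compact support in the open set $U$, and we write $\partial$ for the differential. By Poincaré duality, $H_c^{n-q}(U)\cong H_q(U)$ naturally in $U$, so these chains compute the homology of $U$.

Extend $\pi$, degree by degree, from the cycles in $K_{\tau_0}$ to all chains in $K_{\tau_0}$. Call a 0-cycle *normalized* if $\pi$ sends it to $(1,0,\dots,0)$. Lemma 3.2 has two consequences for $|Z|\le R$:

- There is a normalized 0-cycle in $K_{\tau_0\cup Z}$.
- Each $(q-1)$-cycle in $K_{\tau_0\cup Z\cup Z'}$ with $\pi=0$ bounds a $q$-chain in $K_{\tau_0\cup Z}$ with $\pi=0$. Indeed, (b) gives a bounding chain, and by (a) we may correct it by a cycle.

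Compactness reduces these choices to finitely many. A *$q$-model* is a finite list of pairs $(c,S)$, where $S\subset T$ is closed and $c$ is a $q$-chain in $K_{\tau_0}$ whose support lies in $K_t$ for all $t\in S$. Let $P$ be the span of all the listed chains, let $P_t$ be the span of those with $t\in S$, and put $P_Z=P\cap\bigcap_{t\in Z}P_t$. Then $P_Z$ is a finite set of chains in $K_{\tau_0\cup Z}$. Since the sets $S$ are closed, $P_{t'}\subset P_t$ for all $t'$ near $t$.

**Lemma 3.3.** *There are $q$-models $P^q$, $0\le q\le L$, such that for every $Z$ with $|Z|\le R$:*

(a) *$P^0_Z$ contains a normalized 0-cycle;*

(b) *for each $q\ge1$ there is a set $Z'$, with $|Z'|\le\rho$, such that every cycle in $P^{q-1}_{Z\cup Z'}\cap\ker\pi$ bounds a chain in $P^q_Z\cap\ker\pi$.*

*Proof.* Suppose that $P^{q-1}$ has been constructed. Given $(t_1,\dots,t_R)\in T^R$, with underlying set $Z$, choose $Z'$ by Lemma 3.2. For each of the finitely many cycles in $P^{q-1}_{Z\cup Z'}\cap\ker\pi$, choose a bounding chain in $K_{\tau_0\cup Z}$ with $\pi=0$.

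By (7), there are closed neighborhoods $S_i$ of the $t_i$ such that these chains lie in $K_t$ for all $t\in\bigcup S_i$. We may also require $P_t^{q-1}\subset P_{t_i}^{q-1}$ for $t\in S_i$. The same $Z'$ and the same chains then serve every tuple in $\prod S_i$.

Finitely many such boxes cover $T^R$. List their chains, each paired with the corresponding set $\bigcup S_i$. Treat $Z=\varnothing$ in the same way, with $S=\varnothing$. This defines $P^q$. The model $P^0$ is obtained likewise from normalized 0-cycles. ■

**Lemma 3.4.** $H_c^n(X,J^{\otimes N})\ne0$.

*Proof.* (i) *A cover of $T$.* For each $t$, the chains of $P^0_t,\dots,P^L_t$ lie in $K_{t'}$ for all $t'$ near $t$. Since $\dim T\le d$, there is a finite closed cover $T_1,\dots,T_M$ of $T$, with no point in more than $d+1$ members, and there are points $t_1,\dots,t_M$, such that

$$\text{every chain of }P^0_{t_i},\dots,P^L_{t_i}\text{ lies in }K_t\text{ for all }t\in T_i.\tag{10}$$

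Label each $t$ by an index $\iota(t)$ with $t\in T_{\iota(t)}$. For nonempty $\sigma\subset\{1,\dots,M\}$, define an Alexander–Spanier cochain $\eta_\sigma$ on $E$. Its value on a tuple of $|\sigma|$ points is 1 if their labels enumerate $\sigma$, and 0 otherwise. Put $\eta_\varnothing=1\in k_X$. Then $\eta_\sigma$ is a global section of $J$ in degree $|\sigma|$, and its coboundary is

$$\delta\eta_\sigma=\sum_{i\notin\sigma}\eta_{\sigma\cup i}.$$

For $i\in\sigma$, the cochain $\eta_\sigma$ is locally zero outside $X\times T_i$. Hence the section $\eta_\sigma$ is zero if $|\sigma|>d+1$, and its germ at $x$ is zero if $V(x)\cap T_i=\varnothing$ for some $i\in\sigma$.

Let $I=\{1,\dots,M\}\times\{1,\dots,N\}$, and put $t(i,l)=t_i$. View $\gamma\subset I$ as a sequence $(\gamma_1,\dots,\gamma_N)$ of subsets of $\{1,\dots,M\}$, and put $Y_\gamma=\eta_{\gamma_1}\otimes\dots\otimes\eta_{\gamma_N}$. Then

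$$\delta Y_\gamma=\sum_{i\in I\setminus\gamma}Y_{\gamma\cup i},\qquad Y_\gamma=0\ \text{ if }|\gamma|>L.\tag{11}$$

(ii) *A system of chains.* For $\alpha\subset I$ with $|\alpha|\le L$, define by descending induction on $q=L,\dots,0$

$$Z_q(\alpha)=t(\alpha)\cup\bigcup\{Z'_{q'}(\alpha'):\ q<q'\le L,\ \alpha'\subset\alpha\}.$$

Here $Z_q'(\alpha)$, for $q\ge1$, is the set that Lemma 3.3(b) assigns to $q$ and $Z_q(\alpha)$. The lemma applies because $|Z_q(\alpha)|\le L+L2^L\rho=R$. By construction,

$$Z_{q-1}(\alpha')\supset Z_q(\alpha)\cup Z'_q(\alpha)\qquad\text{for }\alpha'\supset\alpha.\tag{12}$$

For $\alpha\subset\gamma\subset I$ with $|\gamma|\le L$, we choose $z(\alpha,\gamma)\in P^q_{Z_q(\alpha)}$ by induction on $q=|\gamma\setminus\alpha|$. For $q=0$ take a normalized 0-cycle. For $q\ge1$ we require $\pi z(\alpha,\gamma)=0$ and

$$\partial z(\alpha,\gamma)=\sum_{i\in\gamma\setminus\alpha}\big[z(\alpha\cup i,\gamma)+z(\alpha,\gamma\setminus i)\big].\tag{13}$$

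The right side is a cycle, since (13) is the boundary formula for a cube. It lies in $\ker\pi$; for $q=1$ the two normalized values cancel. By (12) it lies in $P^{q-1}_{Z_q(\alpha)\cup Z_q'(\alpha)}$. So Lemma 3.3(b) provides $z(\alpha,\gamma)$.

(iii) *The class.* Put

$$\zeta=\sum_{|\gamma|\le L}z(\varnothing,\gamma)\otimes Y_\gamma .$$

This is a compactly supported section of $\mathcal S\otimes J^{\otimes N}$ of degree $n$. By (11) and (13), its differential is

$$\sum_\gamma\sum_{i\in\gamma}z(\{i\},\gamma)\otimes Y_\gamma .$$

Each term is zero. Indeed, $z(\{i\},\gamma)\in P^{|\gamma|-1}_{t(i)}$, so by (10) the germs of $Y_\gamma$ vanish on its support.

Thus $\zeta$ defines a class in $H_c^n(X,J^{\otimes N})$. The projection $J^{\otimes N}\to k_X$ sends it to the class of $z(\varnothing,\varnothing)$, which has augmentation 1. ■

*Proof of Theorem 3.1.* The "if" part is clear, so assume that $\bigcap K_t=\varnothing$. The fiber of $E_j\to T^j$ over $(t_1,\dots,t_j)$ is $C=X\setminus\bigcup K_{t_i}$. There is an exact sequence of sheaves, extended by zero to $X$,

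$$0\to k_{K_{t_1}\cap\dots\cap K_{t_j}}\to\dots\to\bigoplus_i k_{K_{t_i}}\to k_X\to k_C\to0.\tag{14}$$

By (H2) and Poincaré duality, $H_c^q(K_\tau)=0$ for $q<n-d'$. Hence $H_c^q(C)=0$ for $q<n-d'-j$. By the Leray spectral sequence, the same holds for $E_j$. Theorem 2.1, with $\nu=n-d'-r$, gives

$$\operatorname{low}J^{\otimes N}\ge n-d'-r+N-b(rd+1)=n+1 .$$

By Lemma 3.4, assumption (9) is false, as required.

Now let $b'=1$, and suppose that $K_\tau\ne\varnothing$ for $|\tau|\le r$. These sets, including $X$, are then acyclic. So $H_c^*(K_\tau)$ is $k$, in degree $n$, and all inclusions induce isomorphisms. For $1\le j\le r$, sequence (14) computes $H_c^*(C)$ by the augmented chain complex of a simplex. Hence $H_c^*(C)=0$ and $H_c^*(E_j)=0$. Theorem 2.1 gives $H_c^*(X)=0$, whereas $H_c^n(X)=k$. ■

**Examples 3.5.** None of $b$, $b'$, $d$ can be omitted from the bound.

(a) Take $n+1$ open half-spaces in $R^n$ with empty intersection, any $n$ of which meet. Here $d=d'=0$ and $b'=1$.

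(b) Take $X=(0,1)$, $T=[0,1]$, and $K_t=X\setminus\{t\}$. Here $b=d=1$ and $d'=0$. The whole family has empty intersection, but no finite subfamily has.

(c) Let $T$ be the disjoint union of $l$ spheres $S^d$. Let $X$ be the space of tuples $(A_1,\dots,A_l)$ of symmetric matrices of order $d+1$ with $\sum\operatorname{tr}A_i=0$. Put $K_{(i,t)}=\{\langle A_it,t\rangle<0\}$. These sets are convex and have no common point. On the $i$th sphere, $V(x)$ is empty or deformation retracts onto the unit sphere of the nonnegative spectral subspace of $A_i$. So we may take $b=2l$.

A set of fewer than $l(d+1)$ indices has at most $d$ points on some sphere $i$. Choose a unit vector $w$ orthogonal to them. Put $A_i=-I+l(d+1)ww^{\mathsf T}$, and let the other matrices be $-I$. This is a common point of the chosen sets. Hence at least $(d+1)b/2$ sets are needed.

We do not know whether $d'$ can be omitted, or whether $(d+1)b^2$ can be replaced by a bound linear in $b$.

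## 4. SEMIINFINITE NONCONVEX PROGRAMS AND THEIR FINITE SUBPROGRAMS

Let (P) have the finite optimal value $v$, and let $T$ be compact Hausdorff with $\dim T\le d$. The domain $D$ may be an open subset of $R^n$ or any manifold without boundary. We make the following assumptions.

(A1) $f$ is upper semicontinuous on $D$, and $g$ is upper semicontinuous on $D\times T$.

(A2) If $f(x)<v$, the set $\{t: g(x,t)\ge0\}$ has $\beta\le b$.

(A3) For every finite $\tau\subset T$, including $\tau=\varnothing$, the set

$$\{x\in D: f(x)<v,\ g(x,t)<0\text{ for }t\in\tau\}$$

has $\beta\le b'$ and no homology above degree $d'$.

(A4) (Slater-type condition) For every finite $\tau$, each feasible point of $(\mathrm P.\tau)$ is a limit of points satisfying its constraints strictly.

Assumption (A2) does not restrict the dependence of $g$ on $x$. It holds, for example, when $T$ is a convex body and each $g(x,\cdot)$ is a maximum of boundedly many continuous quasiconcave functions.

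By Morse theory [14], (A3) and (A4) hold for smooth programs whose finite subprograms have compact level sets, linearly independent active gradients, and at most $b'$ Kuhn–Tucker points, all nondegenerate and of index at most $d'$. For convex programs under Slater's condition they hold with $b'=1$.

**Theorem 4.1.** *Let* (P) *satisfy* (A1)–(A4), *and let $h$ be given by* (8). *Then there is a set $\tau^*\subset T$, with at most $h$ elements, such that $(\mathrm P.\tau^*)$ has the optimal value $v$. A feasible point of* (P) *is optimal for* (P) *if and only if it is optimal for $(\mathrm P.\tau^*)$. If $b'=1$, then $(d+1)b^2$ elements suffice.*

*Proof.* (i) Put $X=\{x\in D: f(x)<v\}$ and $K_t=\{x\in X: g(x,t)<0\}$. By (A1), $X$ is open and (7) holds. A common point of the $K_t$ would be feasible for (P) with value below $v$, so there is none. By (A2), (A3), and Theorem 3.1, $K_{\tau^*}=\varnothing$ for some $\tau^*$ of the stated size.

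(ii) Suppose that $(\mathrm P.\tau^*)$ has a feasible point in $X$. By (A4), the open set $X$ then contains a strictly feasible point, and this point lies in $K_{\tau^*}$. That is impossible, so the value of $(\mathrm P.\tau^*)$ is at least $v$. It is at most $v$ because constraints have only been removed.

(iii) A feasible point $x^*$ of (P) is feasible for $(\mathrm P.\tau^*)$, and in either program it is optimal exactly when $f(x^*)=v$. ■

In contrast with the convex case, $\tau^*$ may have to contain constraints that are inactive at $x^*$, in order to exclude distant points.

For minimax problems, such as nonlinear Tchebychev approximation, no Slater-type condition is needed.

**Corollary 4.2.** *Let $g$ be upper semicontinuous on $D\times T$, and let $v=\inf_x\max_t g(x,t)$ be finite. Suppose that the sets $K_t=\{x\in D: g(x,t)<v\}$ satisfy* (H1) *and* (H2), *with $X=D$. Then*

$$\inf_{x\in D}\ \max_{t\in T}\ g(x,t)=\max_{1\le|\tau|\le h}\ \inf_{x\in D}\ \max_{t\in\tau}\ g(x,t).$$

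*If $b'=1$, then $h$ can be replaced by $(d+1)b^2$.*

*Proof.* The maximum over $T$ is attained for every $x$, so $\bigcap K_t=\varnothing$. Theorem 3.1 gives a set $\tau$ of the stated size with $\max_{t\in\tau}g(x,t)\ge v$ for all $x$. The reverse inequality between the two sides is clear. ■
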